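# Anonymous $\epsilon$-Private Information Retrieval at Optimal Server Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Danezis and Goldberg proposed to make Private Information Retrieval (PIR) cheaper by sending sparse queries through an anonymity system. Their bound rests on an average-case argument and fails as a guarantee of pure differential privacy. The rigorous amplification theorems proved since need an additive error $\delta>0$. We determine what anonymity achieves with $\delta=0$, for $u$ users, $n$ records and $d$ servers of which $d_a$ collude. There is a threshold at $\epsilon^*=\ln\frac{d}{d-d_a}$. For every $\epsilon>\epsilon^*$ we give an $\epsilon$-private variant of Sparse-PIR that downloads $O(\log n)$ blocks and accesses $O(1+(n/u)\log n)$ records per query. We also find the least possible number of extra accesses, including its leading constant. It has order $n/u$ above the threshold, $n/\sqrt u$ at the threshold, and $n$ below it.

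## 1 Introduction

The servers of a classical PIR scheme [2] read a constant fraction of the database for each query. This is prohibitive for services that are both large and popular. Toledo, Danezis and Goldberg [1] suggested turning popularity into an advantage. They relaxed privacy to $\epsilon$-differential privacy, made the request vectors sparse, and mixed the requests of $u$ users in an anonymity system. For vectors of density parameter $\theta$, their main theorem assigns to this *Anonymous Sparse-PIR* the privacy parameter

$$\ln\Big(1+\frac{K^4-1}{u}\Big),\qquad\text{where}\quad K=\frac{1+(1-2\theta)^{d-d_a}}{1-(1-2\theta)^{d-d_a}}. \tag{1}$$

At a fixed $\epsilon$, this would permit a density of order $u^{-1/4}$.

As its authors point out, (1) comes from an average-case analysis. In the worst case the anonymity system contributes nothing to this scheme, whose cost stays linear in $n$. Later results recover a gain by admitting $\delta>0$. To our knowledge, no errorless scheme without preprocessing was known to achieve sublinear server work with constant $\epsilon$ and $\delta=0$, for any number of users.

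Our contributions are as follows. Throughout, $d$, $d_a$ and $\epsilon$ are constants in asymptotic statements.

- We construct *Decoy Sparse-PIR*. For every $\epsilon>\epsilon^*$ it is $\epsilon$-private with $\delta=0$ against the adversary of [1], at a density of order $1/u$. A query downloads $O(\log n)$ blocks and accesses $O(1+(n/u)\log n)$ records.
- We show that the range of $\epsilon$ is optimal: below $\epsilon^*$, every scheme accesses $\Omega(n)$ records however large $u$ is. When $u\ge n^{\Omega(1)}$, the number of requests is also optimal up to a constant factor.
- We determine the optimal number of accesses for every $\epsilon>0$, with the exact leading constant, by a general lower bound and a second construction.

Section 2 fixes the model and Section 3 gives the impossibility results. Sections 4 and 5 present the two constructions, Section 6 compares them with earlier ones, and Section 7 concludes. The longer proofs are in the appendix.

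### 1.1 Related Work

Patel, Persiano and Yeo [3] studied differentially private retrieval without anonymity. They showed that an errorless single-server scheme must access every record when $\delta=0$, and that with several servers constant $\epsilon$ still costs $\Omega(n)$ accesses. Our lower bound starts, as their single-server bound does, from the event that a record is not accessed. Preprocessing the database [14] is another route to sublinear work, which we do not consider.

PIR over anonymous channels goes back to Ishai, Kushilevitz, Ostrovsky and Sahai [6]. Ishai, Kelkar, Lee and Ma [7] obtain cost $n^\gamma$, for any $\gamma>0$, with a single preprocessing server, polynomially many users and inverse-polynomial statistical error. Albab, Issa, Varia and Graffi [8] obtain constant amortized work for large batches, with differentially private leakage and computational assumptions. None of these gives an unconditional guarantee with $\delta=0$.

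In differential privacy, an ideal anonymity system is called a shuffler. Feldman, McMillan and Talwar [5] show that shuffling $u$ reports, each $\epsilon_0$-private, gives $(\epsilon,\delta)$-privacy with constant $\epsilon$ when $e^{\epsilon_0}$ is a small enough multiple of $u/\log(1/\delta)$. Balcer and Cheu [4] show that with one message per user there is no amplification at $\delta=0$. With several messages, Ghazi et al. [9] and Ghazi, Kumar and Manurangsi [10] achieve pure privacy for counting. Their histogram protocols send $\Omega(n)$ messages per user on a domain of size $n$.

We borrow several ideas from this literature. Covering unlikely observations by a rare input-independent behaviour comes from [9, 10], and our Decoy Lemma is a relative of [10, Lemma 10]. The generating-function test in Section 3.2 comes from [9]. Our blank bundles act like the fake users of Cheu and Zhilyaev [11]. Section 5 uses negative binomial dummies as in [12], and the observation of Murakami, Sei and Eriguchi [13] that sampling combined with geometric dummies gives pure privacy.

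## 2 Definitions and $\epsilon$-Privacy

### 2.1 Notation

**Entities.** There are $u$ users and $d$ servers, and each server stores the same $n\ge3$ records without preprocessing. Of the servers, $d_a\ge1$ are corrupt and $h=d-d_a\ge1$ are honest. We write

$$\rho=\frac{d_a}{d},\qquad \epsilon^*=\ln\frac dh,\qquad \kappa=e^{\epsilon-\epsilon^*}=(1-\rho)e^\epsilon .$$

A scheme has one round. All users run the same algorithm with independent coins. On a query $Q\in[n]$ it produces finitely many *bundles*, each holding at most one request for each server. Every bundle is a separate message of the anonymity system, which secretly permutes all messages and routes the answers back. A server answers each request on its own and deterministically. The user must recover record $Q$ with probability one, for every database.

**Costs.** As in [1], $C_m$ is the number of record-sized blocks returned to a user, and $C_p$ is the number of record accesses summed over that user's requests. We give an access unit cost. Both quantities are expectations, maximized over $Q$.

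**Laws of multisets.** For nonnegative measures $F,G$ on multisets of messages, $FG$ denotes their convolution. For probability measures this is the law of the union of two independent draws. The empty multiset has law $1$, and a single message is treated as a multiset of size one. We write $F\le G$ for pointwise inequality. Multiplying both sides by a nonnegative measure preserves it.

### 2.2 Privacy Definition

**Threat Model.** A passive adversary controls a set $A$ of $d_a$ servers, unknown to the users. The *visible part* of a bundle consists of its requests to $A$, linked together. The observation $\mathcal O$ is the multiset of nonempty visible parts, together with the number and sizes of the messages on every link. This is the adversary of [1]. We call an adversary *volume-blind* if it sees only the multiset.

**Privacy Definition 1.** *A scheme is $\epsilon$-private if, for every $A$, every choice of the other users' queries, all queries $i,j$ of the target user, and every $\mathcal O$,*
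$$\Pr(\mathcal O\mid i)\le e^\epsilon\Pr(\mathcal O\mid j).$$

The same inequality then holds for the expectation of any nonnegative function of $\mathcal O$. Our lower bounds need only a volume-blind adversary who gives all other users one common query, possibly equal to $i$.

## 3 Systems That Are Not $\epsilon$-Private

### 3.1 One Bundle per User

In Anonymous Sparse-PIR each user sends one bundle, made of the rows of a $d\times n$ binary matrix. The columns are independent vectors of Bernoulli$(\theta)$ bits, conditioned on odd weight in column $Q$ and on even weight elsewhere. The following is an instance of the argument of Balcer and Cheu [4].

**Vulnerability Theorem 1.** *For every $u$, Anonymous Sparse-PIR is not $\epsilon$-private for any $\epsilon<2\ln K$.*

*Proof.* Let $Y$ be the set of visible parts with odd weight in column $i$ and even weight in column $j$. A sum of $h$ Bernoulli$(\theta)$ bits is $K$ times as likely to be even as odd. The normalizing constants of the two columns cancel, so $\Pr(Y\mid i)=K^2\Pr(Y\mid j)$. The set $Y$ has positive probability under every query. Hence the event that all $u$ visible parts lie in $Y$ also has likelihood ratio $K^2$. ∎

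Thus (1) is not a pure privacy guarantee when $\theta<1/2$ and $u>K^2+1$.

### 3.2 Too Few Requests

For the lower bounds, fix the contents of the database, so that each request determines the records it reads. With probability one, some request of a user with query $k$ reads record $k$. Otherwise changing that record would change no answer, and the user would err on one of the two databases. The other $n-1$ records are therefore read at most

$$\pi=\frac{C_p-1}{n-1}$$

times each, on average.

**Vulnerability Theorem 2.** *If a user of an $\epsilon$-private scheme never sends more than $N$ requests to one server, then $\pi\ge d\,(2de^\epsilon)^{-N}$, for every $u$.*

*Proof.* Fix $j$, and choose a record $i\ne j$ that query $j$ reads at most $\pi$ times in expectation. Let $X_s$ count the target's requests to server $s$ that read $i$, and put $w=2de^\epsilon$. Apply privacy, with $s\in A$, to $w$ raised to the total number of requests at $s$ that read $i$. The other users contribute the same finite positive factor to both sides, so $\mathbb E[w^{X_s}\mid i]\le e^\epsilon\,\mathbb E[w^{X_s}\mid j]$.

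Now sum over $s$. Under query $i$ some $X_s$ is positive, and always $w^{X_s}\le1+w^NX_s$. Hence $w\le e^\epsilon(d+w^N\pi)$, which is the claim. ∎

So one request per server forces linear cost, and $C_p\le n^{1-\Omega(1)}$ forces $N=\Omega(\log n)$.

### 3.3 Too Few Record Accesses

The next bound places no limit on communication.

**Vulnerability Theorem 3.** *Every $\epsilon$-private scheme satisfies the following, where $o(1)$ refers to $n,u\to\infty$ at any relative rate.*

*(a) If $\epsilon<\epsilon^*$, then $\pi\ge(1-\kappa)/\rho$ for all $n$ and $u$.*

*(b) If $\epsilon=\epsilon^*$, then $\pi\ge(2-o(1))/\sqrt{\rho u}$.*

*(c) If $\epsilon>\epsilon^*$, then $\pi\ge(1-o(1))/((\kappa-1)u)$.*

*Proof.* See Appendix A.1. ∎

In particular, no number of users can drive $\epsilon$ to zero at sublinear cost.

## 4 An $\epsilon$-Private Anonymous PIR System

### 4.1 Decoy Sparse-PIR

Each of our bundles has an *owner* $s\in[d]$. Every server other than $s$ receives an independent vector of $n$ Bernoulli$(\theta)$ bits. In a *blank* bundle, the owner receives the XOR of these $d-1$ vectors. In a *$k$-marked* bundle, it receives the same XOR with bit $k$ flipped. Each server returns the XOR of the records selected by its vector, so the $d$ answers to a $k$-marked bundle XOR to record $k$.

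A user sends one group of bundles for each owner. One random group carries the real query. Each other group occasionally carries a *decoy*, which is a run of bundles all marked with the same random record.

> **Algorithm 1: Decoy Sparse-PIR (User)**
>
> **Input:** $Q\in[n]$; $0<\theta\le\frac12$; an integer $L\ge1$; $0<\gamma<1$.
>
> 1. For each $s\in[d]$, create $L$ blank bundles with owner $s$.
> 2. Choose $s^*\in[d]$ uniformly. With owner $s^*$, create one $Q$-marked bundle and $L-1$ blank bundles.
> 3. Independently for each $s\ne s^*$, create $L$ more bundles with owner $s$. With probability $\gamma$ they are all $k$-marked, for one uniform $k\in[n]$. Otherwise they are all blank.
> 4. Send the $2Ld$ bundles, each generated with fresh randomness, as separate anonymous messages.
> 5. Return the XOR of the answers to the marked bundle of step 2.

If $s^*$ is honest, the real mark is invisible. If it is corrupt, the mark is usually hidden among the blank bundles of step 1. The remaining observations are those in which record $Q$ stands out, and these are explained at least as well by a decoy. The following lemma makes this precise for arbitrary message distributions. It takes the place of the Composition Lemma of [1].

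**Decoy Lemma.** *Let $a$ and $x$ be laws of a single message with $x\le Ka$. For all integers $L,M\ge1$ and all $\lambda>1$,*
$$x\,a^{L-1}\,a^M\ \le\ \Big[\Big(\lambda+\frac{L(K-1)}{M}\Big)a^L+\lambda^{1-L}x^L\Big]a^M .$$

*Proof.* See Appendix A.2. ∎

Our main theorem follows from it.

**Security Theorem 1.** *Let $K$ be as in (1), let $\lambda>1$, and put*
$$\sigma=\lambda+\frac{K-1}{u}+n\lambda^{1-L},\qquad \gamma=\frac{n\lambda^{1-L}}{\sigma}.$$
*For every $u\ge1$, Decoy Sparse-PIR is $\epsilon$-private with*
$$\epsilon=\ln\Big(1+\frac{d_a}{d-d_a}\,\sigma\Big).$$
*Every fixed $\epsilon>\epsilon^*$ is achieved with $C_m=O(\log n)$ and $C_p=O(1+(n/u)\log n)$.*

*Proof.* See Appendix A.3. ∎

**Costs.** The user always receives exactly $2Ld^2$ blocks. A bundle has expected weight at most $2(d-1)\theta n$, plus one if it is marked. Hence

$$C_m=2Ld^2,\qquad C_p\le1+(d-1)\gamma L+4Ld(d-1)\theta n. \tag{2}$$

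As in [1], a request is an $n$-bit vector, and neither measure charges for it. The upload can be shortened by sending only the first $B$ nonzero positions of each vector, padded to length $B$. This preserves privacy exactly, and causes an error only if a vector of the real bundle has weight above $B$.

**Practical values.** Take $n=10^6$, $u=10^5$, $d=3$ and $d_a=1$. With $\lambda=2$, $L=25$ and $\theta=5\cdot10^{-6}$ we get $\epsilon<0.93$, $C_m=450$ and $C_p\le3002$. By Vulnerability Theorem 2, any scheme with one request per server needs more than $1.9\cdot10^5$ accesses at this privacy level. The gain requires a large anonymity set: at $u=10^3$ the corresponding bound on our cost is about $3\cdot10^5$.

## 5 Optimizing the Computation Cost

### 5.1 Geometric Requests

If more communication is acceptable, the logarithm in $C_p$ can be removed and Vulnerability Theorem 3 can be met exactly. In the next scheme every request is a separate anonymous message.

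> **Algorithm 2: Geometric Requests (User)**
>
> **Input:** $Q\in[n]$; $\mu>0$; $0\le\eta<1$.
>
> 1. Choose $s^*\in[d]$ uniformly. With probability $\eta$, ask $s^*$ for the whole database. Otherwise ask it for record $Q$.
> 2. Independently for each $k\in[n]$, draw $Y_k$ from the negative binomial law with generating function $(1+\mu-\mu z)^{-1/u}$. Send $Y_k$ requests for record $k$, each to an independent uniform server.
> 3. Return record $Q$ from the answer of step 1.

**Security Theorem 2.** *Against a volume-blind adversary, Geometric Requests is $\epsilon$-private with*
$$\epsilon=\epsilon^*+\ln\Big(1-\rho\eta+\frac{1-\eta}{\mu}\Big).$$
*A padded variant is private against the full adversary, with arbitrarily small increases in $\epsilon$ and $C_p$.*

*Proof.* See Appendix A.4. ∎

**Costs.** Without padding, $C_m=C_p=1+(n-1)\eta+n\mu/u$. The padded variant has a very large $C_m$. Its purpose is to show that the optimal $C_p$ is the same for both adversaries.

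**Security Theorem 3.** *Fix $\epsilon>0$, and let $C_p^*$ be the infimum of $C_p$ over all $\epsilon$-private schemes. For either adversary, as $n,u\to\infty$,*
$$C_p^*-1=(1+o(1))\cdot\begin{cases}\dfrac{(1-\kappa)\,n}{\rho}&\text{if }\epsilon<\epsilon^*,\\[2mm] \dfrac{2n}{\sqrt{\rho u}}&\text{if }\epsilon=\epsilon^*,\\[2mm] \dfrac{n}{(\kappa-1)\,u}&\text{if }\epsilon>\epsilon^*.\end{cases}$$

*Proof.* The lower bounds are Vulnerability Theorem 3. For the upper bounds we use Security Theorem 2. If $\kappa>1$, take $\eta=0$ and $\mu=1/(\kappa-1)$.

If $\kappa\le1$, take $\mu=\sqrt{u/\rho}$ and $\eta=(1-\kappa)/\rho+1/\sqrt{\rho u}$. Since $\epsilon>0$, we have $\eta<1$ for large $u$. Then $1-\rho\eta+1/\mu=\kappa$, and $C_p-1\le n\big((1-\kappa)/\rho+2/\sqrt{\rho u}\big)$.

In both cases an arbitrarily small increase in $\mu$ compensates for the privacy lost in padding. ∎

## 6 Comparative Evaluation

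Table 1 compares the schemes at a fixed $\epsilon>\epsilon^*$. The second row combines [1] with [5]. It uses the fact that an even column has expected weight $O(\theta^2)$, while $e^{\epsilon_0}=K^2=\Theta(\theta^{-2})$.

| Scheme | $\delta$ | $C_m$ | $C_p$ |
|---|---|---|---|
| Anonymous Sparse-PIR [1], worst case | $0$ | $d$ | $\Theta(n)$ |
| The same, analysed with [5] | $>0$ | $d$ | $O(1+\frac nu\log\frac1\delta)$ |
| Decoy Sparse-PIR | $0$ | $O(\log n)$ | $O(1+\frac nu\log n)$ |
| Geometric Requests | $0$ | $C_p$ if volume-blind, large otherwise | $1+\frac{(1+o(1))n}{(\kappa-1)u}$ |
| Lower bound | $0$ | unrestricted | $1+\frac{(1-o(1))n}{(\kappa-1)u}$ |

*Table 1: Privacy and costs above the threshold.*

Decoy Sparse-PIR attains with $\delta=0$ the computation cost that amplification by shuffling gives for $\delta=1/\mathrm{poly}(n)$. It improves on that cost bound when $\delta$ is negligible in $n$ and $u\le n$. The price is a logarithmic number of requests, which Vulnerability Theorem 2 shows to be necessary when $u\ge n^{\Omega(1)}$. Below the threshold the two privacy notions separate: the second row remains valid, while $\delta=0$ forces linear cost.

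## 7 Conclusions

An anonymity system can divide the server work of purely $\epsilon$-private PIR by the number of users, and it can do so exactly when $\epsilon>\ln\frac{d}{d-d_a}$. We determined the optimal work for every $\epsilon>0$, and came within a logarithmic factor of it above the threshold using a logarithmic download. We leave open whether work $O(1+n/u)$ and a logarithmic download can be achieved together throughout that range.

## A Proofs of Theorems

### A.1 Proof of Vulnerability Theorem 3

For a coalition $A$, let $X^k_l$ count the requests of a user with query $k$ that go to $A$ and read record $l$. Put
$$p_{kl}=\Pr(X^k_l\ge1),\qquad m_{kl}=\mathbb E X^k_l,\qquad \beta_k=p_{kk}.$$
Note that $p_{kl}\le m_{kl}$. Some server reads the queried record, and each server lies in a uniformly random $A$ with probability $\rho$. So for every $k$,

$$\mathbb E_A\,\beta_k\ge\rho,\qquad \mathbb E_A\sum_{l\ne k}m_{kl}\le\rho(n-1)\pi,\qquad \sum_{l\ne k}m_{kl}\le(n-1)\pi\ \text{ for each }A. \tag{3}$$

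**Part (a).** For $i\ne j$ define
$$g_{ij}=e^\epsilon(1-\beta_j)-(1-p_{ij}).$$
We claim that $g_{ij}\ge0$, whatever the value of $\epsilon$. This is clear if $p_{ij}=1$. Otherwise give all other users the query $i$, and consider the event that no visible request reads $j$. Privacy gives $(1-p_{ij})^u\le e^\epsilon(1-\beta_j)(1-p_{ij})^{u-1}$, which proves the claim. Averaging over $A,i,j$ and using (3) yields $0\le\kappa-1+\rho\pi$.

**An inequality for parts (b) and (c).** Take distinct $i,j,q$ with $p_{qj}<1$, and give all other users the query $q$. Let $T$ be the sum of $u-1$ independent copies of $X^q_i$, each conditioned on $X^q_j=0$. For a real $t$, let $f(y)=\max(y-t,0)$ and $F=\mathbb Ef(T)$.

Consider the function of the observation that is zero if some visible request reads $j$, and otherwise equals $f$ of the number of visible requests that read $i$. Applying privacy to it and cancelling $(1-p_{qj})^{u-1}$ gives
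$$\mathbb E\big[f(T+X^i_i)\,\mathbf 1\{X^i_j=0\}\big]\le e^\epsilon\,\mathbb E\big[f(T+X^j_i)\,\mathbf 1\{X^j_j=0\}\big],$$
where $T$ is independent of the target's counts. For every integer $X\ge0$,
$$f(T)+\mathbf 1\{T\ge t,\ X\ge1\}\le f(T+X)\le f(T)+X.$$
Using the lower bound on the left and the upper bound on the right, we obtain

$$g_{ij}F\ \ge\ \beta_i\Pr(T\ge t)-p_{ij}-e^\epsilon m_{ji}. \tag{4}$$

**Part (c).** It suffices to show that $\Pi\ge1/(\kappa-1)$ along any sequence of schemes with $n,u\to\infty$ and $u\pi\to\Pi<\infty$.

Take $t=0$, so that $F\le um_{qi}/(1-p_{qj})$. The right side of (4) is at most one, so multiplying by $1-p_{qj}$ gives

$$u\,m_{qi}\,g_{ij}\ \ge\ \beta_i-p_{qj}-p_{ij}-e^\epsilon m_{ji}. \tag{5}$$

This also holds when $p_{qj}=1$, because $g_{ij}\ge0$.

Fix $A$. Let $b_A$ be the average of $\beta_k$ over $k$, and let $M_A\le u\pi$ be the average of $um_{qi}$ over $q\ne i$. For fixed $i$ and $q$, by (3), the average of $g_{ij}$ over $j\notin\{i,q\}$ is at most $e^\epsilon(1-b_A+2/n)-1+2\pi$. Averaging (5) over distinct triples therefore gives
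$$M_A\big(e^\epsilon(1-b_A+2/n)-1+2\pi\big)\ge b_A-(2+e^\epsilon)\pi .$$

There are finitely many coalitions, so we may pass to a subsequence on which every $b_A$ and $M_A$ converges. The limits satisfy $M_A(e^\epsilon(1-b_A)-1)\ge b_A$. Since $\epsilon>0$, this implies $b_A<1-e^{-\epsilon}$ and $M_A\ge\varphi(b_A)$, where
$$\varphi(b)=\frac{b}{e^\epsilon(1-b)-1}.$$
The function $\varphi$ is increasing and convex on $[0,1-e^{-\epsilon})$. By (3) and Jensen's inequality,
$$\rho\,\Pi\ge\mathbb E_AM_A\ge\varphi(\mathbb E_Ab_A)\ge\varphi(\rho)=\frac{\rho}{\kappa-1}.$$

**Part (b).** Now $\kappa=1$, and it suffices to consider sequences with $\pi=O(u^{-1/2})$. Draw $A$ and distinct $i,j,q$ uniformly, and write $\langle\cdot\rangle$ for the average over this choice. Put $P=\langle p_{ij}\rangle$. By (3), $P\le\langle m_{ij}\rangle\le\rho\pi$. These two averages are the same for every ordered pair among $i,j,q$.

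We have $0\le g_{ij}=(\rho-\beta_j)/(1-\rho)+p_{ij}$. Hence $\langle g_{ij}\rangle\le P$, and
$$\langle|\beta_i-\rho|\rangle=\langle|\beta_j-\rho|\rangle\le2P.$$
By Markov's inequality, with probability $1-o(1)$ all of $|\beta_i-\rho|$, $p_{ij}$, $p_{qi}$, $p_{qj}$ and $m_{ji}$ are at most $u^{-1/3}$. Call such a choice *good*.

Fix a good choice, and let $S\le T$ be the number of nonzero summands of $T$. It is binomial, with variance at most $up_{qi}/(1-p_{qj})\le2u^{2/3}$ for large $u$. Take $t=\mathbb ES-u^{2/5}$. Chebyshev's inequality gives $\Pr(T\ge t)=1-o(1)$. Moreover, for large $u$,
$$F\le\mathbb E(T-S)+\mathbb E|S-\mathbb ES|+u^{2/5}\le\frac{u(m_{qi}-p_{qi})}{1-p_{qj}}+2u^{2/5}.$$

Define $Z=u(m_{qi}-p_{qi})+2u^{2/5}$, which is nonnegative for every choice. By (4), $g_{ij}Z\ge\rho-o(1)$ uniformly over good choices. The Cauchy–Schwarz inequality now gives
$$\rho-o(1)\le\big\langle\sqrt{g_{ij}Z}\big\rangle^2\le\langle g_{ij}\rangle\langle Z\rangle\le uP(\rho\pi-P)+2Pu^{2/5}\le\frac{u\rho^2\pi^2}{4}+o(1).$$
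This is (b). ∎

### A.2 Proof of the Decoy Lemma

Let $m=M+L$. Both sides vanish outside the support of $a^m$, so fix a multiset $\{y_1,\dots,y_m\}$ in that support. Let $\ell_1,\ell_2,\dots$ be drawn without replacement from the $m$ numbers $x(y_r)/a(y_r)$, which lie in $[0,K]$.

In a uniformly ordered draw from $x^ka^{m-k}$, the $k$ messages from $x$ occupy uniformly random positions. The ratio of $x^ka^{m-k}$ to $a^m$ at our multiset is therefore
$$J_k=\mathbb E[\ell_1\cdots\ell_k].$$
We must show that $J_1\le\lambda+L(K-1)/M+\lambda^{1-L}J_L$.

This is immediate unless $J_1>\lambda+L(K-1)/M$. In that case $1<J_1\le K$, and for $1\le t<L$,
$$\mathbb E[\ell_{t+1}\mid\ell_1,\dots,\ell_t]\ge\frac{mJ_1-tK}{m-t}=J_1-\frac{t(K-J_1)}{m-t}\ge J_1-\frac{L(K-1)}{M}>\lambda .$$
Thus $J_{t+1}\ge\lambda J_t$ for each such $t$, and $J_1\le\lambda^{1-L}J_L$. ∎

### A.3 Proof of Security Theorem 1 (Decoy Sparse-PIR)

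The number and sizes of all messages are fixed, so they reveal nothing. We also give the adversary the owner of each bundle, which can only help it. Let $a_s$ and $x_{k,s}$ be the laws of the labelled visible part of a blank and of a $k$-marked bundle with owner $s$.

**One bundle.** If $s\notin A$, the mark changes no visible vector, so $x_{k,s}=a_s$.

If $s\in A$, the visible part is equivalent to the vectors sent to $A\setminus\{s\}$ together with the XOR of all visible vectors. The former do not depend on the mark. The latter is independent of them, and equals the XOR of the $h$ hidden vectors, with bit $k$ flipped if the bundle is marked. The bits of that hidden XOR are independent Bernoulli$(p)$ variables, where $p=(1-(1-2\theta)^h)/2\le1/2$. Hence
$$x_{k,s}\le\frac{1-p}{p}\,a_s=Ka_s.$$

**All bundles.** Define
$$R_{k,s}=x_{k,s}\,a_s^{L-1},\qquad D_s=(1-\gamma)a_s^L+\frac\gamma n\sum_{k=1}^n x_{k,s}^L,\qquad D=\prod_{s=1}^dD_s .$$
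Steps 2 and 3 of a user with query $k$ have visible law
$$G_k=\frac1d\sum_{s=1}^dR_{k,s}\prod_{s'\ne s}D_{s'} .$$
Step 1 of all users together has visible law $H=\prod_sa_s^{uL}$. When the target queries $k$, the observation has law $G_kHW$, where $W$ is the product of the other users' laws $G_q$. It suffices to prove $G_iH\le e^\epsilon G_jH$.

For $s\notin A$ we have $R_{k,s}=a_s^L=D_s$. So each honest server contributes exactly $D/d$ to $G_k$, and $G_j\ge(h/d)D$.

For $s\in A$, the Decoy Lemma with $M=uL$ gives
$$R_{i,s}\,a_s^{uL}\le\Big[\Big(\lambda+\frac{K-1}u\Big)a_s^L+\lambda^{1-L}x_{i,s}^L\Big]a_s^{uL}\le\sigma D_s\,a_s^{uL}.$$
The last step uses $\sigma(1-\gamma)=\lambda+(K-1)/u$ and $\sigma\gamma/n=\lambda^{1-L}$. Multiplying by the remaining factors and summing over all $s$,
$$G_iH\le\frac{h+d_a\sigma}{d}\,DH\le\Big(1+\frac{d_a}{h}\sigma\Big)G_jH .$$

**Parameters.** Given $\epsilon>\epsilon^*$, put
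$$\tau=\min\Big\{1,\frac{\kappa-1}{3\rho}\Big\},\quad\lambda=1+\tau,\quad\theta=\min\Big\{\frac12,\frac1{h\tau u}\Big\},\quad L=1+\Big\lceil\frac{\ln(n^2/\tau)}{\ln\lambda}\Big\rceil .$$
If $\theta=1/2$, then $K=1$. Otherwise $K-1\le2/(e^{2\theta h}-1)\le1/(\theta h)=\tau u$. Also $\gamma\le n\lambda^{1-L}\le\tau/n$. Hence $\sigma\le1+3\tau$, and
$$1+\frac{d_a}h\sigma=\frac{1+\rho(\sigma-1)}{1-\rho}\le\frac{\kappa}{1-\rho}=e^\epsilon .$$
Finally $L=O(\log n)$, $\gamma L=O(1)$ and $\theta=O(1/u)$, so (2) gives the stated costs. ∎

### A.4 Proof of Security Theorem 2 (Geometric Requests)

Let $x_{k,s}$ denote a request for record $k$ to server $s$, and let $w_s$ denote a request to $s$ for the whole database. Let $x_k$ and $w$ be their averages over $s\in A$. In this proof $\sigma=1+1/(\rho\mu)$.

**The volume-blind adversary.** Let $T$ be the law of one user's dummies from step 2. When a law appears in an inequality below, we mean its visible part. A dummy for record $k$ has visible law $1-\rho+\rho x_k$, so the dummies of all users have visible law
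$$T^u=\prod_{k}(1+\rho\mu-\rho\mu x_k)^{-1}=\prod_k\sum_{t\ge0}(1-\sigma^{-1})\,\sigma^{-t}x_k^t .$$
Shifting the series for record $i$ gives

$$x_iT^u\le\sigma T^u. \tag{6}$$

Step 1 with query $k$ has visible law $G_k=1-\rho+\rho\eta w+\rho(1-\eta)x_k$. Therefore

$$G_iT^u\le\big(1-\rho+\rho(1-\eta)\sigma+\rho\eta w\big)T^u\le\frac{1-\rho+\rho(1-\eta)\sigma}{1-\rho}\,G_jT^u. \tag{7}$$

The numerator equals $1-\rho\eta+(1-\eta)/\mu$. Multiplying by the laws of the other users' first steps proves the first claim.

**The full adversary.** We modify the scheme so that the number of requests is bounded. Each user can then add null requests, which read no record, until it sends a fixed number to every server. All requests are padded to one length and all answers to $n$ blocks. Volumes are then constant, and the number of visible null requests is determined by the other visible requests. So it suffices to analyse the bounded scheme against a volume-blind adversary. Fix $n,u,\mu,\eta$ and a small $\tau>0$.

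*Decoys.* Let $\lambda=\sqrt\sigma$ and $\gamma=n\lambda^{1-L}$, with $L$ so large that $d\gamma L\le\tau$. Independently for each server $s\ne s^*$, the user sends a draw from
$$D_s=1-\gamma+\frac\gamma n\sum_kx_{k,s}^L.$$
Write $D=\prod_{s\in A}D_s$ and $D^{(s)}=\prod_{s'\in A\setminus\{s\}}D_{s'}$. Note that $D^{(s)}\le D/(1-\gamma)$. Step 1 together with the decoys has visible law
$$G_k'=(1-\rho)D+\frac\eta d\sum_{s\in A}w_sD^{(s)}+\frac{1-\eta}d\sum_{s\in A}x_{k,s}D^{(s)} .$$

*Binomial noise.* For large enough $M$ and all integers $t$,
$$\binom M{t-1}\le\sigma\binom Mt+\lambda^{1-L}\binom M{t-L}.$$
Indeed, if the first term on the right does not suffice, then $t\le M+1$ and $t/(M+1)>\sigma/(1+\sigma)$. Since $\lambda<\sigma$, for large $M$ each ratio $\binom M{t-l-1}/\binom M{t-l}=(t-l)/(M+1-t+l)$ with $1\le l<L$ is then at least $\lambda$. So the second term suffices. Consequently the law $S=\prod_{k,s}\big((1+x_{k,s})/2\big)^M$ satisfies, for $s\in A$,

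$$x_{i,s}S\le\big(\sigma+\lambda^{1-L}x_{i,s}^L\big)S\le\frac{\sigma}{1-\gamma}\,D_sS. \tag{8}$$

*Truncation.* Let $T_V$ be the restriction of $T$ to draws with at most $V$ requests in total. For each coalition $A$, let $E_A$ be the visible part of $T^u-T_V^u$, restricted to multisets of size at most $uV+1$. The measure $x_iT_V^u$ is supported on such multisets, so (6) gives

$$x_iT_V^u\le\sigma\,(T_V^u+E_A). \tag{9}$$

Let $\xi>0$ be the total mass of $\sum_AE_A$, and let $R=\xi^{-1}\sum_AE_A$. This is a law on bounded multisets of requests that does not depend on the actual coalition. Its visible part is at least $E_A/\xi$. The size of a draw from $T$ has an exponential tail, so $\xi$ decays exponentially in $V$.

We replace step 2 by a draw from
$$T'=c\,T_V+V^{-2}RS,$$
where $c$ is the normalizing constant, and $c\to1$ as $V\to\infty$. The number of requests is now bounded.

*Privacy.* Expand $H'=(T')^u=H_0+SH_1$, where $H_0=c^uT_V^u$ and $H_1\ge0$. Keeping only the term in which one user draws from $RS$ and the others draw nothing gives
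$$H'\ge V^{-2}\,\xi^{-1}\,S(\emptyset)\,\big(c\,T(\emptyset)\big)^{u-1}E_A .$$
Here $S(\emptyset)$ and $T(\emptyset)$, the probabilities of drawing no request at all, are positive and independent of $V$. So $c^uE_A\le\tau H'$ for all $A$ once $V$ is large.

Apply (9) to $H_0$ and (8) to $SH_1$. This gives
$$\sum_{s\in A}x_{i,s}D^{(s)}H'\le\frac{d_a\sigma}{1-\gamma}\,D\,(H_0+\tau H'+SH_1)=d_a\sigma'DH',\qquad\text{where }\sigma'=\frac{(1+\tau)\,\sigma}{1-\gamma}.$$
Substituting into $G_i'H'$ and arguing as in (7),
$$G_i'H'\le\frac{1-\rho+\rho(1-\eta)\sigma'}{1-\rho}\,G_j'H'.$$

*Cost.* Conditioning on at most $V$ dummies does not increase their mean. So $C_p$ grows by at most $d\gamma L+V^{-2}(uV+1+dnM)$, which is at most $2\tau$ for large $V$. Since $\gamma\le\tau$, both $\sigma'-\sigma$ and the added cost tend to zero with $\tau$. ∎
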